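\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\Lp}{\mathcal{L}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\prob}[1]{\mbox{\upshape BMS-\textsc{LexLinRF}$(#1)$}}

\begin{document}

\title{A Short Proof of the Complexity of Bounded-Dimension
Bradley-Manna-Sipma Ranking Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Given a multipath linear-constraint loop without precondition, does it have a
lexicographic ranking function, in the sense of Bradley, Manna and Sipma, with
at most $d$ components? Ben-Amram and Genaim proved that for every fixed
$d\ge2$ this question is NP-complete over the rationals and
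$\Sigma^P_2$-complete over the integers. Their lower bounds come from two
different constructions. We obtain both from one loop, which has a counter for
each Boolean literal and is analyzed by the pigeonhole principle, for all
$d\ge 2$ at once. We also prove the matching upper bounds, and recover the
classification for unrestricted dimension: polynomial time over the rationals
and coNP-complete over the integers. The proofs assume only textbook facts on
polyhedra and on complete problems.
\end{abstract}

\section{Introduction}

A standard way to show that a loop terminates is to exhibit a quantity that
drops at every iteration and cannot drop forever. For a numerical loop with
several paths, this quantity is often a tuple of affine functions, compared
lexicographically. In the version due to Bradley, Manna and Sipma~\cite{BMS05},
called a BMS-LLRF, every path is \emph{ranked} by some component: on that path
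the component is non-negative and drops by at least $1$. The components that
precede it must not grow on that path. The length of the tuple is its
\emph{dimension}. Short tuples are desirable, for instance when they are used
to bound running times~\cite{ADFG10}.

Here is a loop with three paths. Primes mark values after the iteration, and
variables whose update is not shown keep their values.
\[
\begin{array}{l}
T_1=\{\,a\ge0,\ \ a'=a-1\,\},\qquad T_2=\{\,b\ge0,\ \ b'=b-1\,\},\\[2pt]
T_3=\{\,a\ge0,\ \ b\ge0,\ \ 0\le y\le1,\ \ a'=a-y,\ \ b'=b-(1-y)\,\}.
\end{array}
\]
It has the BMS-LLRF $\tuple{a,b,a+b}$, and none that is shorter. Indeed, a
function that ranks $T_1$ must involve $a$, and cannot involve $b$, which is
unbounded on $T_1$. For $T_2$ the roles are exchanged. So in a tuple of
dimension two no component involves both $a$ and $b$, whereas a function that
ranks $T_3$ needs both.

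Ben-Amram and Genaim~\cite{BG15} determined the complexity of deciding whether
a loop, given without precondition, has a BMS-LLRF
(Table~\ref{tab:summary}). Their main theorem is the second row of the table:
\emph{for every fixed $d\ge2$, the existence of a BMS-LLRF of dimension at most
$d$ is NP-complete over the rationals and $\Sigma^P_2$-complete over the
integers.} The purpose of this paper is to give a simpler proof of it.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
Dimension & over $\Q$ & over $\Z$\\
\hline\hline
unrestricted & PTIME (Th.~\ref{thm:exist}) &
coNP-complete (Th.~\ref{thm:exist})\\
\hline
\rule{0pt}{2.6ex}at most $d$, for $d\ge2$ & NP-complete (Th.~\ref{thm:rat}) &
$\Sigma^P_2$-complete (Th.~\ref{thm:int})\\
\hline
\end{tabular}
\medskip
\caption{The classification of~\cite{BG15}, and where it is proved below.}
\label{tab:summary}
\end{table}

The example already contains the argument. Take one pair of counters like $a,b$
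for each Boolean variable, and regard them as its two literals. Paths like
$T_1,T_2$ then prevent \emph{every} component from involving two complementary
literals, so each component is confined to the true literals of some
assignment. One more path, like $T_3$, tests this assignment against every
value of a parameter $\by$. If $\by$ selects a clause, we get NP-hardness. If
$\by$ ranges over the models of a formula, which integer variables can express,
we get $\Sigma^P_2$-hardness.

This loop is a reduced form of the one that~\cite{BG15} uses for the integers.
It does without that reduction's encoding of conflicting literals, its clause
counters, the path that fixes the order of the components, and the separate
step for $d>2$. It also replaces the hypergraph-coloring reduction used there
for the rationals. The simplification lies in these lower bounds. For the upper
bounds we follow~\cite{BG14,BG15}, collecting the polyhedral reasoning in one
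lemma, which yields the first row of the table as well.

\section{Preliminaries}

\noindent\textbf{Polyhedra.}
All systems of linear inequalities are finite and non-strict, and have rational
coefficients written in binary. We need four facts from~\cite{Schrijver86}
(Th.~13.4, Cor.~7.1h, Sect.~7.7 and Th.~17.1, respectively).
\begin{description}
\item[(F1)] In polynomial time one can find a rational solution of a system, or
establish that there is none.
\item[(F2)] Suppose that $A\bx\le\bc$ has a rational solution. All its rational
solutions satisfy $\alpha\cdot\bx\le\beta$ iff $\mu A=\alpha$ and
$\mu\cdot\bc\le\beta$ for some rational vector $\mu\ge0$ (Farkas' Lemma).
\item[(F3)] An infeasible system in $e$ rational unknowns has an infeasible
subsystem of at most $e+1$ inequalities.
\item[(F4)] There is an increasing polynomial $q$ with the following property.
If $A\bx\le\bc$ has bit-size $s$ and has an integer solution, then the convex
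hull of its integer solutions is $\mathrm{conv}\,V+\mathrm{cone}\,W$, for some
sets $V,W$ of integer vectors of bit-size at most $q(s)$ each, with
$A\bv\le\bc$ for $\bv\in V$ and $A\bw\le0$ for $\bw\in W$. We may take
$0\in W$.
\end{description}

\noindent\textbf{Loops.}
Let $\K$ be $\Q$ or $\Z$. A \emph{multipath linear-constraint loop} with $n$
variables is given by systems $A_p\bx''\le\bc_p$, for $1\le p\le k$, in the
$2n$ unknowns $\bx''=(\bx,\bx')$. Its $p$-th \emph{path} is the set $T_p$ of
solutions of the $p$-th system in $\K^{2n}$. A point of $T_p$ is a
\emph{transition} from the state $\bx$ to the state $\bx'$.

\medskip
\noindent\textbf{Ranking Functions.}
For an affine function $\rho\colon\Q^n\to\Q$, put
$\Delta\rho(\bx'')=\rho(\bx)-\rho(\bx')$. The function $\rho$ is
\emph{non-increasing} on a path $T$ if $\Delta\rho\ge0$ throughout $T$. It
\emph{ranks} $T$ if $\rho(\bx)\ge0$ and $\Delta\rho(\bx'')\ge1$ for all
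$\bx''\in T$.

\begin{definition}\label{def:bms}
A tuple $\tuple{\rho_1,\dots,\rho_d}$ of affine functions is a \emph{BMS-LLRF}
of dimension $d$ for $T_1,\dots,T_k$ if there is a map
$r\colon\{1,\dots,k\}\to\{1,\dots,d\}$ such that, for every $p$, the component
$\rho_{r(p)}$ ranks $T_p$, and all $\rho_j$ with $j<r(p)$ are non-increasing
on~$T_p$.
\end{definition}

As in~\cite{BG15}, \prob{\K} is the problem of deciding whether a loop over
$\K$ has a BMS-LLRF, and \prob{d,\K} asks for one of dimension at most $d$.
Hardness refers to polynomial-time many-one reductions.

\section{Synthesis of Components}\label{sec:synth}

All upper bounds reduce to finding a single component. For
$R,S\subseteq\{1,\dots,k\}$, a \emph{solution} of the pair $(R,S)$ is an affine
function that ranks $T_p$ for all $p\in R$ and is non-increasing on $T_p$ for
all $p\in S$.

\begin{lemma}\label{lem:one}
Over $\Q$, one can find a solution of $(R,S)$, or establish that there is none,
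in polynomial time. Over $\Z$, solvability of $(R,S)$ is in coNP.
\end{lemma}

\begin{proof}
Let $\lambda\in\Q^{n+1}$ list the unknown coefficients of the function. There
are at most $3k$ requirements on $\lambda$, each of the form
\begin{equation}\label{eq:req}
\alpha(\lambda)\cdot\bx''\le\beta(\lambda)\quad\text{for all }\bx''\in T_p,
\end{equation}
with $\alpha$ and $\beta$ affine in $\lambda$. Those with $T_p=\emptyset$ are
vacuous.

Over $\Q$, detect and discard the vacuous requirements by (F1). Rewrite each of
the others by (F2), with its own vector $\mu$. The result is a linear system of
polynomial size, which we solve by (F1).

Over $\Z$, let $\bv,\bw$ be integer vectors with $A_p\bv\le\bc_p$ and
$A_p\bw\le0$. Then $\bv+t\bw\in T_p$ for $t=0,1,2,\dots$, so \eqref{eq:req}
implies
\begin{equation}\label{eq:gen}
\alpha(\lambda)\cdot\bv\le\beta(\lambda),\qquad \alpha(\lambda)\cdot\bw\le0.
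\end{equation}
Collect these inequalities for all requirements and all such $\bv,\bw$ of
bit-size at most $q(s)$, where $s$ is the bit-size of the loop. By (F4) this
finite system in turn implies all the requirements. Hence, by (F3), $(R,S)$ is
unsolvable iff the system has an infeasible subsystem of at most $n+2$
inequalities. A certificate lists the requirement and the pair $\bv,\bw$ behind
each of them. It is checked by testing $A_p\bv\le\bc_p$ and $A_p\bw\le0$, and
applying (F1). \qed
\end{proof}

This settles the case of unrestricted dimension, which the later sections do
not use.

\begin{theorem}\label{thm:exist}
\prob{\Q} is in PTIME, and a BMS-LLRF for a rational loop can be found in
polynomial time when there is one. \prob{\Z} is coNP-complete.
\end{theorem}

\begin{proof}
Call a non-empty set $S$ of path indices \emph{stuck} if no pair $(\{p\},S)$
with $p\in S$ is solvable. If there is a BMS-LLRF then no $S$ is stuck: take
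$p\in S$ with least $r(p)$, and the solution $\rho_{r(p)}$. Conversely, start
from $S=\{1,\dots,k\}$ and the empty tuple, and repeatedly append a solution of
some $(\{p\},S)$ with $p\in S$ and delete $p$ from $S$. This ends with a stuck
set or with a BMS-LLRF. By Lemma~\ref{lem:one}, the procedure takes polynomial
time over $\Q$, and over $\Z$ a stuck set has a polynomial certificate.

For hardness, consider the single path $A\bx\le\bc,\ \bx'=\bx$ over $\Z$. No
function drops on any of its transitions, so it can be ranked iff it is empty.
Integer infeasibility is coNP-hard~\cite{Karp72}. \qed
\end{proof}

\section{Dimension and Truth Assignments}\label{sec:loop}

This section constructs the loop behind both lower bounds. Fix $d\ge2$ and
$\K\in\{\Q,\Z\}$. Let $L$ be the set of literals over Boolean variables
$X_1,\dots,X_h$, with $h\ge1$. We identify an \emph{assignment} with the set
$\sigma\subseteq L$ of its true literals. The construction takes as input
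\begin{itemize}
\item a linear system in variables $\by$, whose set of solutions over $\K$ we
call $Y$; and
\item for each $\ell\in L$, an affine function $\delta_\ell(\by)$ that is
non-negative on $Y$.
\end{itemize}
For an assignment $\sigma$ we write
$\delta_\sigma=\sum_{\ell\in\sigma}\delta_\ell$.

\medskip
\noindent\textbf{Variables.}
Let $U=L\cup\{3,\dots,d\}$, so that $U=L$ when $d=2$. The loop $\Lp$ has the
variables $\by$ and a counter $z_u$ for each $u\in U$. The $d$-element sets
$\{X_i,\neg X_i,3,\dots,d\}$, for $1\le i\le h$, are called \emph{blocks}. Two
distinct members of a block are \emph{rivals}.

\medskip
\noindent\textbf{Paths.}
There is a path $P_u$ for each $u\in U$, and a test path $T$:
\[
\begin{array}{l@{\quad}l@{\qquad}l}
P_u: & z_w\ge0\ \text{ for all $w\in U$ except the rivals of $u$},
     & z_u'=z_u-1;\\[3pt]
T:   & z_w\ge0\ \text{ for all $w\in U$},\quad \by\in Y,
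     & z_\ell'=z_\ell-\delta_\ell(\by)\ \ (\ell\in L).
\end{array}
\]
In each path all other variables, including $\by$, keep their values. Clearly
$\Lp$ can be written down in polynomial time.

\begin{lemma}\label{lem:main}
\textup{(A)} If some assignment $\sigma$ has $\delta_\sigma\ge1$ throughout
$Y$, then $\Lp$ has a BMS-LLRF of dimension $d$.
\textup{(B)} If $\Lp$ has a BMS-LLRF of dimension at most $d$, then some
assignment $\sigma$ has $\delta_\sigma>0$ throughout $Y$.
\end{lemma}

\begin{proof}
(A) We take the tuple
\[
\Bigl\langle\ \sum_{\ell\in\sigma}z_\ell,\ \
\sum_{\ell\in L\setminus\sigma}z_\ell,\ \ z_3,\ \dots,\ z_d\ \Bigr\rangle .
\]
No transition increases a counter, so all components are non-increasing on all
paths. The component that contains $z_u$ contains no counter of a rival of $u$,
and therefore ranks $P_u$. On $T$ the first component is non-negative and drops
by $\delta_\sigma(\by)\ge1$.

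(B) Consider a function that ranks $P_u$, and let $a_w$ be its coefficient of
$z_w$. It drops by $a_u$ on $P_u$, so $a_u\ne0$. If $w$ is a rival of $u$, then
$P_u$ can be taken from the state where $z_w$ is an arbitrary integer and all
other variables are $0$. The function is non-negative at all these states, so
$a_w=0$.

It follows that the $d$ paths indexed by a block are ranked by $d$ different
components. There are no further components, so \emph{every component has
exactly one non-zero coefficient in every block}.

Now let $\rho$ be a component that ranks $T$, with coefficients $b_w$. The
literals $\ell$ with $b_\ell\ne0$ include no complementary pair, so they all
belong to some assignment $\sigma$. For any $\by\in Y$, the transition of $T$
that starts from $\by$ with all counters $0$ gives
\[
1\ \le\ \Delta\rho\ =\ \sum_{\ell\in\sigma}b_\ell\,\delta_\ell(\by).
\]
So the non-negative numbers $\delta_\ell(\by)$, for $\ell\in\sigma$, are not
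all zero, and $\delta_\sigma(\by)>0$. \qed
\end{proof}

\section{Complexity over the Rationals}

\begin{theorem}\label{thm:rat}
\prob{d,\Q} is NP-complete for every $d\ge2$.
\end{theorem}

\begin{proof}
For membership, guess the map $r$ of Def.~\ref{def:bms}. The components can
then be chosen independently: the definition says exactly that each $\rho_i$ is
a solution of
\begin{equation}\label{eq:pairs}
\bigl(\{p: r(p)=i\},\ \{p: r(p)>i\}\bigr).
\end{equation}
Lemma~\ref{lem:one} decides solvability of these $d$ pairs in polynomial time.

For hardness we reduce from CNF satisfiability~\cite{Karp72}. Given clauses
$C_1,\dots,C_m\subseteq L$, with $m\ge1$, build $\Lp$ from
\[
Y=\Bigl\{\by\in\Q^m:\ \by\ge0,\ \sum_j y_j=1\Bigr\},\qquad
\delta_\ell(\by)=\sum_{j\,:\,\ell\in C_j}y_j .
\]
Then $\delta_\sigma(\by)=\sum_j|C_j\cap\sigma|\,y_j$. If $\sigma$ satisfies all
clauses, this is at least $1$ throughout $Y$. If $\sigma$ falsifies $C_j$, it
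vanishes at the $j$-th unit vector. By Lemma~\ref{lem:main}, $\Lp$ has a
BMS-LLRF of dimension at most $d$ iff the clauses are satisfiable. \qed
\end{proof}

\begin{example}
For $d=2$ and the clauses $\{X_1\},\{\neg X_1\}$ we get the loop of the
introduction, with $a=z_{X_1}$, $b=z_{\neg X_1}$ and $(y_1,y_2)=(y,1-y)$.
\end{example}

\section{Complexity over the Integers}

Recall that $\Sigma^P_2$ consists of the problems decidable in
non-deterministic polynomial time with an NP oracle.

\begin{theorem}\label{thm:int}
\prob{d,\Z} is $\Sigma^P_2$-complete for every $d\ge2$.
\end{theorem}

\begin{proof}
For membership, guess $r$ as before. By Lemma~\ref{lem:one}, the oracle decides
whether the pairs \eqref{eq:pairs} are solvable.

For hardness we use the $\Sigma^P_2$-complete
problem~\cite[Th.~4.1]{Stockmeyer77} of deciding whether a sentence
\begin{equation}\tag{$\star$}
\exists X_1\dots X_h\ \ \forall X_{h+1}\dots X_N\ \ \neg\phi
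\end{equation}
is true, where $\phi$ is in 3CNF. As before, $L$ and $\sigma$ refer only to
$X_1,\dots,X_h$. For $1\le i\le N$ write $[X_i]=y_i$ and $[\neg X_i]=1-y_i$.
Build $\Lp$ from
\[
Y=\Bigl\{\by\in\Z^N:\ 0\le\by\le1,\ \sum_{\ell\in C}[\ell]\ge1
\text{ for each clause $C$ of }\phi\Bigr\},\qquad
\delta_\ell(\by)=1-[\ell].
\]
Thus $Y$ is the set of models of $\phi$, and $\delta_\sigma(\by)$ counts the
variables among $X_1,\dots,X_h$ on which the model $\by$ disagrees with
$\sigma$. If no model extends $\sigma$, this count is at least $1$ throughout
$Y$. If some model extends $\sigma$, the count vanishes at that model. By
Lemma~\ref{lem:main}, $\Lp$ has a BMS-LLRF of dimension at most $d$ iff some
$\sigma$ extends to no model of $\phi$, which is what $(\star)$ asserts. \qed
\end{proof}

\begin{remark}
Theorems~\ref{thm:rat} and~\ref{thm:int} remain true when $d$ is part of the
input. Hardness is inherited from $d=2$. For membership, first replace $d$ by
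$\min(d,k)$, since components outside the image of $r$ can be deleted.
\end{remark}

\section{Related Work}

The use of Farkas' Lemma to find affine ranking functions, as in the rational
half of Lemma~\ref{lem:one}, is classical; see Sohn and Van
Gelder~\cite{SVG91} and Podelski and Rybalchenko~\cite{PR04}. Bradley et
al.~\cite{BMS05} defined the tuples studied here, and searched for them
together with supporting invariants. Alias et al.~\cite{ADFG10} and Ben-Amram
and Genaim~\cite{BG14} studied other lexicographic notions, for which the least
dimension is computable in polynomial time over the rationals.

Theorems~\ref{thm:exist}--\ref{thm:int} are due to Ben-Amram and
Genaim~\cite{BG15}, and so are the path-elimination procedure and the guessing
of $r$. Certificates made of a few integer points and directions, as in the
integer half of Lemma~\ref{lem:one}, come from~\cite{BG14}
and~\cite[App.~A]{BG15}. The reduction from integer infeasibility is a variant
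of the one in~\cite[Sect.~3.1]{BG14}.

The closest predecessor of Sect.~\ref{sec:loop} is the integer reduction
in~\cite[Sect.~6]{BG15}. We take two ideas from it: a pair of paths per Boolean
variable, each leaving the other's counter unbounded, and a further path that
decrements these counters according to a selection of literals. In that
reduction the further path encodes non-conflicting selections of literal
occurrences, and has a counter for each clause. An extra variable and an extra
path force it to be ranked by the second component, and another family of paths
is added for $d>2$. Here the formula is placed in the guard, which removes the
encoding and the clause counters. The pigeonhole argument constrains all
components alike, so it does not matter which one ranks the test path. The
rational reduction in~\cite[Sect.~5]{BG15} is a different construction, from
coloring of 3-uniform hypergraphs, and we use nothing from it.

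The other ingredients are standard. The $0/1$ encoding of clauses goes back to
Karp~\cite{Karp72}. Adding $3,\dots,d$ to every block imitates the familiar way
of raising the chromatic number of a graph by joining it to a clique. Merging
several updates into one path through selector variables that sum to $1$ is
also a known device; see~\cite[Sect.~2.1]{ZZG26} for a recent use. The
survey~\cite{BGOW25} covers BMS-LLRFs among other termination arguments. We
know of no earlier proof of the two lower bounds besides that of~\cite{BG15}.

\section{Conclusion}

Both hardness results for BMS-LLRFs of bounded dimension follow from
Lemma~\ref{lem:main}, whose proof is the same over $\Q$ and $\Z$. The bound on
the dimension supplies an existential quantifier over assignments, and the test
path supplies a universal quantifier over $Y$. The two domains differ only in
what $Y$ can describe. In the loops we construct, each path is deterministic and
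no transition increases a variable, and the tuple of Lemma~\ref{lem:main}(A)
works in any order. So the difficulty is already present in deciding which
paths should share a component.

\end{document}
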